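# THE MINIMAX COST OF COMPRESSION, LOCAL UPDATES AND DELAYS IN STOCHASTIC APPROXIMATION WITH TWO TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-time-scale stochastic approximation finds a root of two coupled operators from noisy evaluations. With error-feedback, it is known to converge at rate $\mathcal O(1/T+H^2/T^2)$, where $H$ is a delay, a communication interval, or an inverse compression parameter. We determine the best possible rate. Our algorithm handles all three perturbations at once, with $n$ agents whose operators may differ. After a burn-in linear in $H$, its leading error term is $\sigma^2/(\lambda_f^2nT)$, and the perturbations enter only through $\exp(-cT/(H\kappa_\star))$. Here $\kappa_\star$ is the product of the two condition numbers and an explicit logarithm. We prove matching lower bounds on both terms for all randomized algorithms. For identical agents with local updates, the condition numbers add instead: linear speedup takes $\Theta((\kappa_f+\kappa_g)\log n)$ communication rounds when $n$ and $T$ are large.

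## 1 INTRODUCTION

Stochastic approximation (SA) locates a zero of an operator observed through noise (Robbins & Monro, 1951). Its two-time-scale form (TTSA; Borkar, 1997) treats a system

$$f(x,y)=0,\qquad g(x,y)=0,\tag{1}$$

in which a fast variable $y$ follows the root $y^*(x)$ of the second equation and a slow variable $x$ solves the first. Bilevel optimization, compositional optimization and policy evaluation all lead to such systems. When several agents share the work, their messages are compressed, infrequent and late.

The paper *Error-Feedback Meets Stochastic Approximation with Two Time Scales*, called EF-TTSA below, analyzes these perturbations one at a time, for identical agents. Its Theorems 1–3 bound a weighted average of the mean-square errors by

$$\mathcal O\Big(\frac1T+\frac{H^2}{T^2}\Big),\qquad H\in\{1/\delta,\ K,\ \tau\},\tag{2}$$

where $\delta$ is the compression parameter, $K$ the communication interval and $\tau$ the delay. This bound shows no gain from additional agents, and its second term dominates until $T$ is of order $H^2$. We therefore ask:

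> *How much must structured perturbations cost when two coupled equations are solved?*

### 1.1 MAIN CONTRIBUTIONS

Let $H=\tau+K/\delta$. The other constants are defined in Section 2.

**1) A faster rate under all three perturbations.** For $T\ge H\kappa_\star\,\mathrm{polylog}(n\kappa_f)$, the output of Algorithm 3 has error at most

$$C\frac{\sigma^2}{\lambda_f^2nT}+CR^2\exp\Big(-\frac{cT}{H\kappa_\star}\Big)+\mathcal O\Big(\frac1{n^2T^2}\Big)\tag{3}$$

(Theorem 1). The constants $C,c$ are absolute, and the last term does not depend on $\delta,K,\tau$. The agents may differ, and the noise needs only bounded variance.

**2) Matching lower bounds.** No algorithm improves the first two terms of (3), except for the values of $C$ and $c$ (Theorem 2). Even the logarithm inside $\kappa_\star$ is necessary.

**3) Additive communication cost for identical agents.** With local updates as the only perturbation, $\mathcal O((\kappa_f+\kappa_g)\log 2n)$ rounds give the optimal leading term for all large $T$. For large $n$, this many are necessary (Theorem 3). In comparison, (2) asks for order $\sqrt T$ rounds.

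Our upper bounds concern new multi-loop algorithms that know the horizon and the problem constants. The lower bounds also apply to the three algorithms of EF-TTSA.

### 1.2 RELATED WORK

#### 1.2.1 TWO-TIME-SCALE STOCHASTIC APPROXIMATION

Shen & Chen (2022) obtained the rate $\mathcal O(1/T)$ for smooth $y^*$. Doan (2024) and Chandak (2025) removed smoothness, as did Huang et al. (2024) up to logarithms. Sarkar & Aggarwal (2026) study separated step sizes. Tarzanagh et al. (2023) treat federated multi-sequence SA. These works do not identify the minimax dependence on conditioning and perturbations.

For bilevel optimization, Chen et al. (2026) derive condition-number lower bounds from nested chains, and Pan & Yang (2026) give sharp stochastic bounds in the nonconvex case. Theorem 2 also nests one chain inside another.

#### 1.2.2 ERROR-FEEDBACK AND LOWER BOUNDS

For a single sequence, exponential transients under perturbations appear in Stich & Karimireddy (2020), Beznosikov et al. (2022), Adibi et al. (2024) and Zhu et al. (2025). Minimax bounds are known for compressed optimization (Huang et al., 2022; He et al., 2023), intermittent communication (Woodworth et al., 2021) and delayed monotone inequalities (arXiv:2612.09460).

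Our upper bounds borrow the following tools:

- the optimistic step of Popov (1980);
- memories updated by compressed differences (Richtárik et al., 2021), and repeated compression of a residual (Huang et al., 2022);
- randomized multilevel debiasing (Rhee & Glynn, 2015), applied to inner solvers by Asi et al. (2021) and to compressors by Zukerman et al. (2025);
- majority selection among independent runs (Nemirovski & Yudin, 1983);
- wide finite differences (Kiefer & Wolfowitz, 1952), of which our dilation is a nonlinear form.

Our lower bounds use odd–even splitting (Arjevani & Shamir, 2015), shared erasures (Huang et al., 2022), rarely revealed links (Woodworth et al., 2021), and conditioning on matrix–vector products (Simchowitz et al., 2018).

## 2 PRELIMINARIES

Agent $i\in[n]$ holds operators $f_i,g_i$ on $\mathbb R^{d_0}\times\mathbb R^{d_1}$, with values in $\mathbb R^{d_0}$ and $\mathbb R^{d_1}$. Their averages are $f$ and $g$. Throughout, $C,c>0$ are absolute constants that may change between lines.

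**Assumption 1.** *Each $g(x,\cdot)$ has a unique root $y^*(x)$. The map $y^*$ is $L_0$-Lipschitz and its Jacobian is $L_1$-Lipschitz.*

**Assumption 2.** *The map $F(x)=f(x,y^*(x))$ is $L$-Lipschitz. With respect to $\|x-x'\|+\|y-y'\|$, each $f_i$ is $L_f$-Lipschitz and each $g_i$ is $L_g$-Lipschitz.*

**Assumption 3.** *There are a root $x^*$ of $F$ and $\lambda_f,\lambda_g>0$ such that, for all $x,y$,*

$$\langle x-x^*,F(x)\rangle\le-\lambda_f\|x-x^*\|^2,\qquad\langle y-y^*(x),g(x,y)\rangle\le-\lambda_g\|y-y^*(x)\|^2.$$

**Assumption 4.** *A query by agent $i$ at $z=(x,y)$ returns $(f_i(z)+\xi,\ g_i(z)+\psi)$. The noise is drawn afresh from a centered law that may depend on $i$, $z$ and the time. Its second moments are at most $\sigma_\xi^2$ and $\sigma_\psi^2$, where $\sigma_\xi^2+(L_f\sigma_\psi/\lambda_g)^2\le\sigma^2$.*

**Remark 1.** For identical agents, Assumptions 1–3 are those of EF-TTSA, with $L_0=L_{y,0}$ and $L_1=L_{y,1}$. Assumption 4 relaxes its bounded noise. Neither $f$ nor $g$ has to be differentiable.

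### 2.1 THE PERTURBATION MODEL

At each time $k=0,\dots,T-1$, every agent makes one query, whose answer it receives at time $k+1+\tau$. At times $K,2K,\dots$, each agent may upload the compressions of one vector in $\mathbb R^{d_0}$ and one in $\mathbb R^{d_1}$. The server replies without compression.

**Assumption 5.** *The compressor satisfies $\mathbb E\|\mathcal Q[v]-v\|^2\le(1-\delta)\|v\|^2$, with $\delta\in(0,1]$. Its randomness is fresh in each round and may be shared by the agents.*

An *algorithm* is any randomized procedure obeying these rules. At time $T$ the server outputs $(\hat x,\hat y)$, with error

$$\mathcal E=\mathbb E\big[\|\hat x-x^*\|^2+\|\hat y-y^*(\hat x)\|^2\big].$$

The initial point is the origin, and $R$ satisfies

$$\|x^*\|\le R,\quad\|y^*(0)\|\le R,\quad\frac1n\sum_i\Big(\frac{\|f_i(0)-f(0)\|^2}{L_f^2}+\frac{\|g_i(0)-g(0)\|^2}{L_g^2}\Big)\le R^2.\tag{4}$$

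Assumptions 2–3 make $y^*$ Lipschitz with constant $L_g/\lambda_g$, and $F$ Lipschitz with constant $L_f(1+L_0)$. We may thus normalize the constants so that $1\le L_0\le L_g/\lambda_g$, $\lambda_f\le L_f$ and $L\le2L_fL_0$. Define

$$\kappa_f=\frac L{\lambda_f},\qquad\kappa_g=\frac{L_g}{\lambda_g},\qquad\chi=\frac{2L_fL_0}{L}\ge1,\qquad\kappa_\star=\kappa_f\kappa_g\log(e\chi),$$

$$\varepsilon_T=\frac{\sigma^2}{\lambda_f^2nT},\qquad\omega_T=R^2\exp\Big(-\frac{cT}{H\kappa_\star}\Big).$$

## 3 OPTIMISTIC UPDATES WITH ERROR-FEEDBACK MEMORY

We use the same recursion on both time scales. Let $A$ be an operator on a closed convex set $\mathcal U$ with projection $\Pi$. The state is a point $u\in\mathcal U$ and a memory $W=(a,M)$, which approximates a target $W^*(u)=(A(u),M^*(u))$. The squared norm of $W$ is $\|a\|^2$ plus a squared Euclidean norm of $M$. One step, with $\eta=1/(8\Lambda)$, is

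$$w=\Pi(u+\eta a),\qquad W^+=(a^+,M^+)=\mathrm{Refresh}(w,W),\qquad u^+=\Pi(u+\eta a^+).\tag{5}$$

**Lemma 1.** *Let $W^*$ be $\Lambda$-Lipschitz. Let $\langle u-u^*,A(u)\rangle\le-\lambda\|u-u^*\|^2$ on $\mathcal U$, where $u^*\in\mathcal U$ and $0<\lambda\le\Lambda$. Suppose that, given the past,*

$$\mathbb E\|W^+-W^*(w)\|^2\le\Gamma,\qquad\|\mathbb Ea^+-A(w)\|^2\le\frac\lambda\Lambda\Gamma,\tag{6}$$

*where $\Gamma=\frac1{28}\big(\|W-W^*(w)\|^2+\Lambda\lambda\|w-u^*\|^2\big)+v$. Then $P=\|u-u^*\|^2+\|W-W^*(u)\|^2/(8\Lambda^2)$ satisfies, after $N$ steps,*

$$\mathbb EP_N\le e^{-N\lambda/(20\Lambda)}P_0+\frac{10v}{\lambda\Lambda}.\tag{7}$$

A refresh thus needs only constant relative accuracy in mean square, provided that its bias is small. To reduce bias, take approximations $\phi_0,\phi_1,\dots$ of increasing quality and an independent $\ell$ with $\mathbb P(\ell=j)=2^{-j}$, $j\ge1$. Put

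$$\mathrm{Debias}_J=\phi_0+2^\ell(\phi_\ell-\phi_{\ell-1})\mathbf 1\{\ell\le J\}.$$

Approximations beyond those needed are never computed.

**Tables.** A table is a tuple $h=(h_i)_{i\in[n]}$, whose $i$th entry is stored by agent $i$ and the server. Write $\bar h$ for its average, $\mathbf f=(f_i)_i$ and $\mathbf g=(g_i)_i$. For a parameter $m\in[1,n]$, define

$$\|h\|_m^2=\|\bar h\|^2+\frac1{mn}\sum_i\|h_i\|^2\ \le\ \frac2n\sum_i\|h_i\|^2.\tag{8}$$

Let $H_m=H\log(em)$ if $\delta<1$, and $H_m=H$ otherwise.

The procedure $\mathrm{Send}_g(z,h,b)$ updates a table by error-feedback. Agent $i$ averages $\lceil b\rceil$ samples of $g_i(z)$ into $\tilde g_i$ and sets $e_i=\tilde g_i-h_i$. In successive rounds it uploads $\mu_i=\mathcal Q[e_i]$ and replaces $e_i$ by $e_i-\mu_i$. Let $q\ge1$ be the least integer with $(1-\delta)^q\le1/(15000m)$, and let $\phi_j$ be $h$ plus the first $(j+1)q$ uploads. The output is $\mathrm{Debias}_\infty$. We define $\mathrm{Send}_f$ in the same way.

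**The fast variable.** For the slow recursion, the memory $M=(y,h,p)$ consists of the fast variable and two tables. Its target and norm are

$$M^*(x)=\big(y^*(x),\ \mathbf g(x,y^*(x)),\ \mathbf f(x,y^*(x))\big),\qquad\|M\|_m^2=L_f^2\|y\|^2+\frac{L_f^2}{L_g^2}\|h\|_m^2+\|p\|_m^2.$$

By (8), $M^*$ is $\sqrt{17}L_fL_0$-Lipschitz.

---

**Algorithm 1** $\mathrm{Solve}(x,M,j,b)$

For $s=1,\dots,j$, with $b'=2^{s-j}b$:

1. Take $\lceil260\kappa_g\rceil$ steps (5) with $u=y$, $W=(\bar h,h)$, $\mathcal U=\mathbb R^{d_1}$ and $\Lambda=2L_g$. Refresh by $h\leftarrow\mathrm{Send}_g((x,w),h,b'/\kappa_g)$.
2. Set $p\leftarrow\mathrm{Send}_f((x,y),p,b')$.

Return $M^+=(y,h,p)$.

---

**Lemma 2.** *Let $E=\|M-M^*(x)\|_m^2$. Algorithm 1 has expected duration at most $C(j\kappa_gH_m+b)$, and*

$$\mathbb E\|M^+-M^*(x)\|_m^2\le4^{-j}E+\frac{C\sigma^2}{mb},\tag{9}$$

$$\|\mathbb E\bar p^+-F(x)\|^2\le L_f^2\,\mathbb E\|y^+-y^*(x)\|^2\le4^{-j}E+\frac{CL_f^2\sigma_\psi^2}{\lambda_g^2mb}.\tag{10}$$

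*Neither the smoothness of $y^*$ nor the assumptions on $F$ are needed.*

## 4 TTSA WITH COMPRESSION, INFREQUENT COMMUNICATION AND DELAYS

We now apply (5) to $u=x$, with $\Lambda=3L$ and $\|W\|^2=\|a\|^2+\chi^{-2}\|M\|_m^2$. In this norm $(F,M^*)$ is $3L$-Lipschitz. An *epoch* consists of $\lceil130\kappa_f\rceil$ steps, so its contraction factor in (7) is at most $1/8$. For a small absolute constant $c_0$, set

$$B=c_0T,\quad J=\lceil\log_2(3\kappa_f)\rceil,\quad j_0=\lceil\log_2(40\chi)\rceil,\quad j_1=\lceil\log_2(40\chi\kappa_fJ)\rceil.$$

---

**Algorithm 2** Debiased TTSA

1. Set $x=0$, $W=0$, $\mathcal U=\mathbb R^{d_0}$ and $S=\lceil B/(H\kappa_\star)\rceil$.
2. For $s=1,\dots,S$, run an epoch with $m=\max\{1,2^{s-S}n\}$ and $b=2^{s-S}B/(J\kappa_f)$. To refresh at $w$, use
$$\phi_0=\mathrm{Solve}(w,M,j_0,b),\qquad\phi_j=\mathrm{Solve}(w,\phi_{j-1},1,2^jb),$$
and set $M^+=\mathrm{Debias}_J$ and $a^+=\bar p^+$.
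3. Return $x$ and $\mathrm{Solve}(x,M,j_1,B)$.

---

**Lemma 3.** *Under Assumptions 1–5, even without smoothness of $y^*$, the output $(x,M)$ of Algorithm 2 satisfies*

$$\mathbb E\|x-x^*\|^2\le C(\omega_T+J^2\varepsilon_T),\qquad\mathbb E\|M-M^*(x)\|_n^2\le C\lambda_f^2(\omega_T+\varepsilon_T).$$

Smoothness lets us remove the factor $J^2$. Given an anchor $(x^\circ,y^\circ)$ and $t\ge1$, we *dilate* the fast equation:

$$g_i^\sharp(x,y)=t^{-1}g_i\big(x^\circ+t(x-x^\circ),\ y^\circ+t(y-y^\circ)\big).$$

One query to $g_i$ simulates one query to $g_i^\sharp$. We write $y^\sharp$, $M^\sharp$ and $\mathrm{Solve}^\sharp$ for the root map, the target and Algorithm 1 of the system $(f_i,g_i^\sharp)$.

**Lemma 4.** *Dilation preserves $L_g,\lambda_g,L_0$ and divides $\sigma_\psi$ by $t$. Let $\gamma\ge1$, $Z=\|x^\circ-x^*\|$, $Y\ge L_f\|y^\circ-y^*(x^\circ)\|$ and $V=Y^2+\lambda_f^2Z^2/\gamma^2$. If $\|x-x^\circ\|\le\varrho:=\lambda_f/(20L_fL_1t\gamma)$, then*

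$$2L_f^2\|y^\sharp(x)-y^*(x)\|^2\le\frac{\lambda_f^2}{28}\|x-x^*\|^2+6V.\tag{11}$$

---

**Algorithm 3** Dilated TTSA

1. Run Algorithm 2 three times. Keep an output $(x^\circ,M^\circ)$, with $M^\circ=(y^\circ,h^\circ,p^\circ)$, whose $x^\circ$ belongs to a closest pair of the three slow outputs.
2. Set $m=n$, $t=\sqrt{3\kappa_f}$ and $\gamma=J$. Let $\mathcal U$ be the ball of radius $\varrho$ around $x^\circ$. Start from $x=x^\circ$, $a=\bar p^\circ$ and $M=(y^\circ,h^\circ/t,p^\circ)$.
3. For $s=1,\dots,J$, run an epoch with $b=2^{s-J}B/\kappa_f$. Refresh by $M^+=\mathrm{Solve}^\sharp(w,M,j_1,b)$ and $a^+=\bar p^+$.
4. Return $\hat x=x$ and the first component $\hat y$ of $\mathrm{Solve}^\sharp(x,M,j_1,B)$.

---

The duration of Algorithm 3 depends only on the levels $\ell$. We draw all levels in advance from a common seed, and redraw them until the duration is at most $T$.

**Theorem 1.** *Suppose Assumptions 1–5 and (4) hold. Let $n_\delta=n$ if $\delta<1$ and $n_\delta=1$ otherwise. If $T\ge CH\kappa_\star\log^3(e\kappa_fn_\delta)$, then Algorithm 3 satisfies*

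$$\mathcal E\le C\left[\frac{\sigma^2}{\lambda_f^2nT}+R^2\exp\Big(-\frac{cT}{H\kappa_\star}\Big)+\Big(\frac{\kappa_fL_fL_1}{\lambda_f}\Big)^2\varepsilon_T^2\right].\tag{12}$$

**Remark 2.** The proof of (2) gives a leading term of order $\Delta_2(\sigma_\xi^2+\sigma_\psi^2)/(\lambda_f^2T)$, where $\Delta_2\ge\max\{1,L_f^4/(\lambda_f\lambda_g)^2\}$. Up to absolute constants, (12) gains at least a factor $n$ on the slow noise and $n(L_f/\lambda_f)^2$ on the fast noise.

**Remark 3.** The proof remains valid if $m$ is capped at any $n'\in[1,n]$, with $n'$ replacing $n$ in the theorem. For fixed problem constants, $n'=1$ makes the burn-in $\mathcal O(H)$. Returning the origin for smaller $T$ then recovers the rate (2) at every horizon.

## 5 LOWER BOUNDS FOR ARBITRARY ALGORITHMS

We next show that the first two terms of (12) are unavoidable. The dimension of the hard instance may depend on $T$ and $n$.

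**Theorem 2.** *Fix constants normalized as in Section 2, with $\kappa_f,\kappa_g\ge1000$, and let $n\ge2$. For every algorithm and horizon $T$, there are a compressor and an affine instance with bounded noise, satisfying Assumptions 1–5 and (4) with $L_1=0$, on which*

$$\mathcal E\ge c\min\{R^2,\varepsilon_T\}+cR^2\exp\Big(-\frac{CT}{H\kappa_\star}\Big).\tag{13}$$

*For identical agents and any $n\ge1$, the same holds with $1+\tau$ in place of $H$.*

**Remark 4.** Suppose both theorems apply and $\varepsilon_T\le\min\{R^2,\lambda_f^2/(\kappa_fL_fL_1)^2\}$. The latter condition does not involve the perturbations. The minimax error is then

$$\Theta\Big(\frac{\sigma^2}{\lambda_f^2nT}\Big)+R^2\exp\left(-\Theta\Big(\frac{T}{(\tau+K/\delta)\,\kappa_f\kappa_g\log(e\chi)}\Big)\right).$$

## 6 LOCAL TTSA WITH IDENTICAL AGENTS

The term $K/\delta$ in (13) comes from agents with different operators. Identical agents can each solve the dilated fast equation alone, since dilation makes its noise small. Only the anchor and the slow updates then require communication.

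**Theorem 3.** *Consider identical agents under Assumptions 1–4 and (4), with $\sigma>0$, $\delta=1$, $\tau=0$ and $K=\lfloor T/r\rfloor$. The following hold for all $T$ above a threshold that depends only on $n$, $r$ and the problem constants.*

*(a) If $r\ge C(\kappa_f+\kappa_g)\log(2n)$, some algorithm has $\mathcal E\le C\varepsilon_T$ on every instance.*

*(b) Let $\kappa=\max\{\kappa_f,\kappa_g\}\ge1000$ and $n\ge\kappa^8$. If $r\le c(\kappa_f+\kappa_g)\log n$, every algorithm has $\mathcal E\ge cn^{1/4}\varepsilon_T$ on some instance.*

**Remark 5.** By Theorem 2, agents with different operators need order $\kappa_\star\log(R^2/\varepsilon_T)$ rounds to reach the error in (a). Thus heterogeneity and delays make the condition numbers multiply, while local updates among identical agents make them add.

## 7 CONCLUSION AND FUTURE WORK

We replaced the rate (2) by a rate that is minimax optimal after an explicit burn-in. We also found the number of rounds that identical agents need for linear speedup. We have not shown that the burn-in or the last term of (12) is optimal. The sharp cost of compression for identical agents remains open, as does the existence of an optimal single-loop method.

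## REFERENCES

- Adibi et al. (2024). Stochastic approximation with delayed updates. arXiv:2402.11800.
- Arjevani & Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Asi et al. (2021). Stochastic bias-reduced gradient methods. NeurIPS.
- Beznosikov et al. (2022). Distributed methods with compressed communication for solving variational inequalities. arXiv:2110.03313.
- Borkar (1997). Stochastic approximation with two time scales. Systems & Control Letters.
- Chandak (2025). $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.
- Chen, Ji & Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Doan (2024). Fast nonlinear two-time-scale stochastic approximation. Preprint.
- EF-TTSA. Error-feedback meets stochastic approximation with two time scales. Manuscript.
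- Gill & Levit (1995). Applications of the van Trees inequality. Bernoulli.
- He et al. (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
- Huang, Chen, Yin & Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Huang, Wu, Ma & Ling (2024). Single-timescale multi-sequence stochastic approximation without fixed point smoothness. arXiv:2410.13743.
- Kiefer & Wolfowitz (1952). Stochastic estimation of the maximum of a regression function. Ann. Math. Statist.
- Minimax round complexity of delayed first-order methods for monotone variational inequalities (2026). arXiv:2612.09460.
- Nemirovski & Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Pan & Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
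- Popov (1980). A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes.
- Rhee & Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Richtárik, Sokolov & Fatkhullin (2021). EF21. NeurIPS.
- Robbins & Monro (1951). A stochastic approximation method. Ann. Math. Statist.
- Sarkar & Aggarwal (2026). Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.
- Shen & Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. NeurIPS.
- Simchowitz, El Alaoui & Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Stich & Karimireddy (2020). The error-feedback framework. JMLR.
- Tarzanagh et al. (2023). Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648.
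- Woodworth et al. (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT.
- Zhu, Mitra & Heath (2025). Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645.
- Zukerman, Hamoud & Levy (2025). Beyond communication overhead. arXiv:2507.05508.

# APPENDIX

## A. MISSING PROOFS FOR SECTION 3

### A.1. INTERMEDIATE LEMMAS

**Lemma 5.** *Let $\phi$ be fixed and $\mathbb E\|\phi_j-\phi\|^2\le\epsilon_j$. Then $\mathrm{Debias}_J$ has mean $\mathbb E\phi_J$, and*

$$\mathbb E\|\mathrm{Debias}_J-\phi\|^2\le12\sum_{j=0}^J2^j\epsilon_j.$$

*If $J=\infty$ and the sum is finite, the mean is $\phi$.*

*Proof.* The mean telescopes. The mean-square error is at most $2\epsilon_0+2\sum_{j=1}^J2^j\cdot2(\epsilon_j+\epsilon_{j-1})$. For $J=\infty$, pass to the limit in $L^2$. ∎

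**Lemma 6.** *The output $h^+$ of $\mathrm{Send}_g(z,h,b)$ has mean $\mathbf g(z)$, and*

$$\mathbb E\|h^+-\mathbf g(z)\|_m^2\le\frac1{300}\|h-\mathbf g(z)\|_m^2+\frac{4\sigma_\psi^2}{mb}.$$

*The expected duration is at most $C(H_m+b)$. The same holds for $\mathrm{Send}_f$, with $\sigma_\xi$ in place of $\sigma_\psi$.*

*Proof.* Condition on the table $\tilde g$. Each upload contracts $\mathbb E\|e_i\|^2$ by $1-\delta$, so (8) gives

$$\mathbb E\|\phi_j-\tilde g\|_m^2\le2m(15000m)^{-j-1}\|\tilde g-h\|_m^2\le\frac{4^{-j}}{7500}\|\tilde g-h\|_m^2.$$

By Lemma 5, $h^+$ has conditional mean $\tilde g$ and conditional variance at most $\|\tilde g-h\|_m^2/300$. Independence of the samples gives $\mathbb E\tilde g=\mathbf g(z)$ and $\mathbb E\|\tilde g-\mathbf g(z)\|_m^2\le2\sigma_\psi^2/(mb)$. Adding variances proves the bound.

The duration is at most $\lceil b\rceil+\tau+K+(\ell+1)qK$. Here $q\le1+\delta^{-1}\log(15000m)$, and $q=1$ if $\delta=1$. ∎

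### A.2. PROOF OF LEMMA 1

Put

$$s=\eta\|W-W^*(u)\|,\quad s'=\eta\|W^+-W^*(w)\|,\quad d=\|w-u\|,\quad D=\|w-u^*\|,\quad\theta=\eta\|a^+-a\|.$$

Then $P=\|u-u^*\|^2+8s^2$ and $\eta\|W-W^*(w)\|\le s+d/8$. Hence $\theta\le s'+s+d/8$. Since $\|u^+-w\|\le\theta$, the next value $s_+$ of $s$ is at most $s'+\theta/8$. It follows that

$$\theta^2+8s_+^2\le16s'^2+\tfrac54\theta^2\le20s'^2+4s^2+d^2/16.$$

The optimality conditions of the two projections give

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\|u^+-u\|^2+2\eta\langle a^+,u^+-u^*\rangle,$$

$$2\eta\langle a,u^+-w\rangle\le\|u^+-u\|^2-d^2-\|u^+-w\|^2.$$

Combining them with $2\eta\langle a^+-a,u^+-w\rangle\le\theta^2+\|u^+-w\|^2$ yields

$$\|u^+-u^*\|^2\le\|u-u^*\|^2+2\eta\langle a^+,w-u^*\rangle+\theta^2-d^2.$$

By monotonicity, (6) and Young's inequality, the inner-product term has expectation at most $-\eta\lambda D^2+8\eta^2\Gamma$. Moreover, $\mathbb Es'^2\le\eta^2\Gamma$ and

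$$28\eta^2\Gamma\le2s^2+d^2/32+\eta\lambda D^2/8+v/(2\Lambda^2).$$

Therefore

$$\mathbb EP^+\le\|u-u^*\|^2-\tfrac78\eta\lambda D^2+6s^2-\tfrac{29}{32}d^2+\frac v{2\Lambda^2}.$$

Using $D^2\ge\frac12\|u-u^*\|^2-d^2$ and $\eta\lambda\le1/8$, we get $\mathbb EP^+\le(1-\frac\lambda{20\Lambda})P+\frac v{2\Lambda^2}$. Iterating proves (7). ∎

### A.3. PROOF OF LEMMA 2

Consider one pass of the loop, with batch parameter $b'$. Let $E_1$ be the part of $E$ due to $(y,h)$. The potential of the fast recursion is

$$P=\|y-y^*(x)\|^2+\|h-\mathbf g(x,y)\|_m^2/(32L_g^2).$$

Since $\|\mathbf g(x,y)-\mathbf g(x,y^*(x))\|_m^2\le2L_g^2\|y-y^*(x)\|^2$, we have $L_f^2P\le2E_1$ and $E_1\le64L_f^2P$.

Lemma 6 verifies (6) with $v=4\kappa_g\sigma_\psi^2/(mb')$. As $e^{-260/40}\le1/600$, Lemma 1 gives

$$L_f^2\,\mathbb EP^+\le\frac{E_1}{300}+\frac{20L_f^2\sigma_\psi^2}{\lambda_g^2mb'}.\tag{14}$$

Lemma 6 for $\mathrm{Send}_f$ and two uses of the triangle inequality give

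$$\mathbb E\|p^+-\mathbf f(x,y^*(x))\|_m^2\le\frac{4E}{300}+5L_f^2\,\mathbb EP^++\frac{8\sigma_\xi^2}{mb'}.$$

Thus $\mathbb EE^+\le\frac{73}{300}E+C\sigma^2/(mb')$. Summing over the passes, with $73/300<1/4$ and $\sum_{i\ge0}4^{-i}2^i=2$, proves (9).

Inequality (14) also gives $\mathbb EE_1^+\le E_1/4+CL_f^2\sigma_\psi^2/(\lambda_g^2mb')$. The same summation proves the second inequality of (10). The first follows from $\mathbb E\bar p^+=\mathbb Ef(x,y^+)$. The duration follows from Lemma 6. ∎

## B. MISSING PROOFS FOR ALGORITHMS 2 AND 3

### B.1. PROOF OF LEMMA 3

At a refresh, $E=\|M-M^*(w)\|_m^2\le\chi^2\|W-W^*(w)\|^2$. Induction with (9) gives

$$\mathbb E\|\phi_j-M^*(w)\|_m^2\le\epsilon_j:=4^{-j_0-j}E+C2^{-j}\frac{\sigma^2}{mb}.$$

We have $\|W^+-W^*(w)\|^2\le2\|M^+-M^*(w)\|_m^2$, so Lemma 5 yields

$$\mathbb E\|W^+-W^*(w)\|^2\le\frac{48}{1600}\|W-W^*(w)\|^2+\frac{CJ\sigma^2}{mb}.$$

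The squared bias of $a^+$ is at most $\epsilon_J$, and $2^{-J}\le\lambda_f/\Lambda$. Hence (6) holds with $v=CJ\sigma^2/(mb)$. In epoch $s$ we have $mb\ge4^{s-S}nB/(J\kappa_f)$, so (7) gives

$$\mathbb EP_s\le\tfrac18\mathbb EP_{s-1}+C4^{S-s}J^2\varepsilon_T.$$

Increasing $m$ between epochs can only decrease $P$.

By (4) and Lipschitz continuity, $\|F(0)\|\le LR$ and $\|M^*(0)\|_m\le CL_fL_0R$. Thus $P_0\le CR^2$, and $\mathbb EP_S\le C(\omega_T+J^2\varepsilon_T)$. This proves the first claim.

The definition of $P$ gives

$$4^{-j_1}\|M-M^*(x)\|_n^2\le4^{-j_1}\cdot72L^2\chi^2P\le\lambda_f^2P/J^2.\tag{15}$$

The second claim now follows from (9). ∎

### B.2. PROOF OF LEMMA 4

With $\Delta=x-x^\circ$, the dilated root is $y^\sharp(x)=y^\circ+t^{-1}(y^*(x^\circ+t\Delta)-y^\circ)$. The claims about the constants follow by substitution.

Expand $y^*(x^\circ+t\Delta)$ and $y^*(x^\circ+\Delta)$ at $x^\circ$. The linear terms cancel in $y^\sharp(x)-y^*(x)$, leaving

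$$\|y^\sharp(x)-y^*(x)\|\le\|y^\circ-y^*(x^\circ)\|+L_1t\|\Delta\|^2.$$

For $\|\Delta\|\le\varrho$, this gives

$$L_f\|y^\sharp(x)-y^*(x)\|\le Y+\frac{\lambda_f}{20\gamma}\big(\|x-x^*\|+Z\big).$$

Squaring proves (11). ∎

### B.3. PROOF OF THEOREM 1

We first treat the levels as independent and unconditioned.

*The anchor.* Suppose each of three runs has mean-square error at most $\epsilon$, conditionally on the earlier runs. If two outputs lie within distance $u$ of $x^*$, then $Z\le3u$. Hence $\mathbb P(Z>3u)\le3\epsilon^2/u^4$. Also $x^\circ$ is one of the three outputs. Therefore

$$\mathbb EZ^2\le3\epsilon,\qquad\mathbb E[Z^2\mathbf 1\{Z>\varrho\}]\le C\epsilon^2/\varrho^2.\tag{16}$$

Take $Y=\|M^\circ-M^*(x^\circ)\|_n$. Lemma 3 gives $\epsilon=C(\omega_T+J^2\varepsilon_T)$ and

$$\mathbb EV\le C\lambda_f^2(\omega_T+\varepsilon_T).\tag{17}$$

Condition on Step 1. The target $W^*=(F,M^\sharp)$ is $3L$-Lipschitz. The formula for $y^\sharp$ shows that initially $\|M-M^\sharp(x^\circ)\|_n\le CY$ and $\|a-F(x^\circ)\|\le Y$. Hence $P_0\le Z^2+CY^2/L^2$.

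*The case $Z\le\varrho$.* Here $x^*\in\mathcal U$. At a refresh, put $E=\|M-M^\sharp(w)\|_n^2$ and $\beta=L_f\|y^\sharp(w)-y^*(w)\|$. Lemma 2 for the dilated system gives

$$\mathbb E\|W^+-W^*(w)\|^2\le3\cdot4^{-j_1}E+\frac{C\sigma^2}{nb}+2\beta^2,$$

$$\|\mathbb Ea^+-F(w)\|^2\le2\cdot4^{-j_1}E+\frac{C\sigma^2}{t^2nb}+2\beta^2.$$

By (11) and the choices of $j_1$ and $t$, condition (6) holds with $v=C\sigma^2/(nb)+18\kappa_fV$. After the $J$ epochs,

$$\mathbb EP\le8^{-J}P_0+C\varepsilon_T+CV/\lambda_f^2\le C(\varepsilon_T+V/\lambda_f^2),$$

since $8^{-J}\le J^{-2}$. For the last call, (9) and (15), applied to $M^\sharp$, give

$$L_f^2\,\mathbb E\|\hat y-y^\sharp(\hat x)\|^2\le C\lambda_f^2(\mathbb EP+\varepsilon_T).$$

By (11) and $L_f\ge\lambda_f$, the conditional error is at most $C(\varepsilon_T+V/\lambda_f^2)$.

*The case $Z>\varrho$.* Projection gives $\|\hat x-x^*\|\le2Z$. Let $\zeta_k$ be the conditional $L^2$ error of the memory after the $k$th call to $\mathrm{Solve}^\sharp$, and let $b_k$ be its batch parameter. Consecutive calls are made at points at most $2Z$ apart. By (9) and the Lipschitz bound on $M^\sharp$,

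$$\zeta_k\le\frac{\zeta_{k-1}}{40\kappa_f}+\lambda_fZ+\frac{C\sigma}{\sqrt{nb_k}},\qquad\zeta_0\le CY.$$

Since $b_k\le2\kappa_fb_{k-1}$, the last $\zeta_k$ is at most $C(Y+\lambda_fZ+\sigma/\sqrt{nB})$. By (11), the conditional error is at most $C(\varepsilon_T+V/\lambda_f^2+Z^2)$.

*Combining the cases.* Use the first bound of (16) if $\omega_T\ge J^2\varepsilon_T$, and the second otherwise. Together with (17), this gives

$$\mathcal E\le C\big(\omega_T+\varepsilon_T+J^4\varepsilon_T^2/\varrho^2\big).$$

This implies (12), because $J^6\kappa_f\le C\kappa_f^2$.

*Duration.* In Algorithm 2, $\phi_j$ is computed with probability at most $2^{1-j}$. A refresh therefore takes expected time at most $C(j_0\kappa_gH_m+Jb)$, and epoch $s$ takes at most $C(\kappa_\star H_m+2^{s-S}B)$. The values of $H_m$ over the epochs sum to at most $H(S+C\log^2(en_\delta))$.

Since $j_1\le CJ\log(e\chi)$, all remaining calls take expected time at most $C(J^2\kappa_\star H_n+B)$. The total is at most

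$$C\big(B+H\kappa_\star\log^3(e\kappa_fn_\delta)\big)\le T/2,$$

for small enough $c_0$ and under the stated burn-in. By Markov's inequality, the duration is at most $T$ with probability at least $1/2$. Conditioning the levels on this event at most doubles $\mathcal E$. ∎

## C. MISSING PROOFS FOR SECTION 5

### C.1. AN INTERMEDIATE LEMMA

Let $U_1,U_2,\dots$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $v_0$ and put $v_j=U_jv_{j-1}$.

**Lemma 7.** *Suppose a procedure accesses the matrices through at most $Q<d$ matrix–vector products each, arranged in $r$ stages. Suppose the vectors submitted to $U_{j+1}$ in a stage are determined by the random seed, the earlier stages, and the matrices other than $U_j$. Then, for $j>r$, every output $\hat z$ satisfies*

$$\mathbb E\|\hat z-v_j\|^2\ge1-(r+1)^2\frac Q{d-Q}.$$

*Proof.* Let $\mathcal V_j^s$ be the span of the vectors submitted to $U_j$ in the first $s$ stages. Condition on the seed, those stages, and all other matrices. This fixes $v_{j-1}$.

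By Haar invariance and induction over the products, $U_j$ restricted to $(\mathcal V_j^s)^\perp$ is a uniformly random isometry onto $(U_j\mathcal V_j^s)^\perp$. Let $\mathcal V$ be a subspace of dimension at most $Q$ that is fixed by the conditioning. Splitting $v_{j-1}$ along $\mathcal V_j^s$ and its complement gives

$$\|\Pi_{\mathcal V}v_j\|_{L^2}\le\|\Pi_{\mathcal V_j^s}v_{j-1}\|_{L^2}+\sqrt{Q/(d-Q)}.$$

The choice $\mathcal V=\mathcal V_{j+1}^{s+1}$ is allowed by hypothesis. For $s=r$, so is $\mathcal V=\operatorname{span}\hat z$.

Start from the latter choice and iterate until reaching $\mathcal V_{j-r}^0=\{0\}$. The projection of $v_j$ on $\operatorname{span}\hat z$ then has $L^2$ norm at most $(r+1)\sqrt{Q/(d-Q)}$. The claim follows from Pythagoras' theorem. ∎

### C.2. PROOF OF THEOREM 2

It suffices to prove the two terms of (13) separately.

*The chain.* Set

$$k=\lfloor\kappa_g/4\rfloor,\quad D=k\lceil\log_4(e\chi)\rceil,\quad\rho=1-\frac1k,\quad\nu=\frac L{1000},\quad q=\frac\nu{\nu+\lambda_f}.$$

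Since $\rho^k\ge1/4$,

$$\theta:=\frac1{k^2}\sum_{p'=1}^k\ \sum_{p=k+D+1}^{2k+D}\rho^{p-p'}\ge4^{-2-D/k}\ge\frac1{175\chi}.$$

All blocks below lie in $\mathbb R^d$. The slow variable is $(x^l)_{l\le N}$. The fast variable consists of $(\tilde y^l)_{l\le N}$ and $(y^{l,p})_{l<N,\ 1\le p\le2k+D}$.

Put $y^{l,0}=0$. Let $O_{l,p}=U_{(l-1)D+p-k}$ for $k<p\le k+D$, and $O_{l,p}=I$ otherwise. The blocks of the noiseless operators $g$ and $f$ are

$$\tilde g^l=\lambda_g\Big(\frac{L_0}2x^l-\tilde y^l\Big),\qquad g^{l,p}=k\lambda_g\big(\rho O_{l,p}y^{l,p-1}-y^{l,p}\big)+\frac{\lambda_gL_0}{2\sqrt k}\mathbf 1\{p\le k\}x^l,$$

$$f^l=-\frac{2(\nu+\lambda_f)}{L_0}\tilde y^l+\begin{cases}(\nu+\lambda_f)R\sqrt{1-q^2}\,v_0,&l=1,\\[3pt]\dfrac{2\nu}{\theta L_0\sqrt k}\displaystyle\sum_{p>k+D}y^{l-1,p},&l\ge2.\end{cases}$$

*The assumptions.* The operator $g$ is $\lambda_g$-strongly monotone in $y$ and $\lambda_gL_0/\sqrt2$-Lipschitz in $x$. Hence $y^*$ is linear and $L_0$-Lipschitz. Solving for $y^*$ gives, for $l\ge2$,

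$$F^l(x)=-(\nu+\lambda_f)x^l+\nu\,U_{(l-1)D}\cdots U_{(l-2)D+1}\,x^{l-1}.$$

So $F$ is $\lambda_f$-strongly monotone, with Lipschitz constant at most $2\nu+\lambda_f\le L$. Since $\lambda_f\le\nu$, the Lipschitz constant of $f$ is at most $2(2\nu+175\chi\nu)/L_0\le L_f$. The root is

$$x^{*l}=R\sqrt{1-q^2}\,q^{l-1}v_{(l-1)D},\qquad\|x^*\|\le R.$$

We distribute the operators in one of two ways.

- If $1+\tau\ge K/\delta$, or if identical agents are required, every agent holds $(f,g)$ and $\mathcal Q$ is the identity. Each block of $1+\tau$ consecutive times is a stage.
- Otherwise, split the agents into groups of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Terms containing $U_j$ go to the first group for odd $j$ and to the second for even $j$, multiplied by $n/(\text{group size})\le3$. All other terms are common. In each round, a shared coin makes $\mathcal Q$ the identity with probability $\delta$ and zero otherwise. The stages are the periods between successful rounds. With probability at least $1/2$ there are at most $2\delta T/K+1$ stages, and we condition on such coins.

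In both cases $g_i$ is Lipschitz in $y$ with constant $4k\lambda_g\le L_g$, and all agents agree at the origin. Thus Assumptions 1–5 and (4) hold.

*The error.* Each answer is computable from one product with each matrix that the agent holds. The stages satisfy Lemma 7 with $Q=nT$ and $r\le4T/H+1$. For the claim about identical agents, replace $H$ by $1+\tau$ here and below.

Let $l_0=\lfloor r/D\rfloor+1$ and apply Lemma 7 to every block $l>l_0$. For $N$ and then $d$ large enough, the error averaged over the matrices is at least $\frac12R^2q^{2l_0}$.

Now $q\ge e^{-1000/\kappa_f}$ and $D\ge c\kappa_g\log(e\chi)$. After averaging over the coins, the error is therefore at least $cR^2e^{-CT/(H\kappa_\star)}$. Some fixed choice of matrices attains this average.

*The statistical term.* Take identical agents, scalar variables and $|\vartheta|\le R$. Use either of the following systems:

- $f=\lambda_f(\vartheta-x)$ and $g=-\lambda_gy$, with noise only in $f$;
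- $f=L_fy-\lambda_fx$ and $g=\lambda_g(\lambda_f\vartheta/L_f-y)$, with noise only in $g$.

In both, $x^*=\vartheta$. Assumption 4 allows each query to reveal only $\vartheta+\zeta$, where $\zeta$ has density $s^{-1}\cos^2(\pi u/2s)$ on $[-s,s]$ and $s=\sigma/\lambda_f$. This density has Fisher information $\pi^2/s^2$. Give $\vartheta$ the same density with $s=R$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error from $Q$ independent observations below by $(QI+I_0)^{-1}$, where $I$ and $I_0$ are the Fisher informations of one observation and of the prior. Here it gives $\pi^{-2}(\varepsilon_T^{-1}+R^{-2})^{-1}\ge c\min\{R^2,\varepsilon_T\}$. ∎

## D. MISSING PROOFS FOR SECTION 6

### D.1. PROOF OF THEOREM 3(a)

In this proof, $\mathcal O(\cdot)$ hides quantities that are independent of $T$ and of the dimensions. We may assume $L_1>0$. Let $j_T=\lceil\log_2T\rceil$ and $S=\lceil\log_2(2n)\rceil$.

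An agent can run any of our procedures *alone*, acting as its own server with $n=H=1$. Since $\delta=1$, Send can stop after one upload.

*The anchor.* Agent 1 runs Algorithm 3 alone three times, each with horizon $\lfloor B\rfloor$, and selects $x^\circ$ from a closest pair. For large $T$, Theorem 1 and (16) give

$$\mathbb EZ^2\le Cn\varepsilon_T,\qquad\mathbb E[Z^2\mathbf 1\{Z>\varrho\}]=\mathcal O(T^{-2})\tag{18}$$

for any fixed $\varrho>0$.

It then runs $\mathrm{Solve}(x^\circ,0,j_T,B)$ alone, obtaining a memory with mean-square error at most $C\sigma^2/T$. It uploads $x^\circ$ and this memory in two rounds. The agents are identical, so all can copy the memory without increasing its error.

Together they run $\mathrm{Solve}(x^\circ,M,S,B)$ with $m=n$ and obtain $M^\circ$. By (9), $Y=\|M^\circ-M^*(x^\circ)\|_n$ satisfies $\mathbb EY^2\le C\lambda_f^2\varepsilon_T$.

*The slow updates.* Apply Lemma 4 with $t=\sqrt{n\kappa_f}$ and $\gamma=\sqrt n$. Then $\mathbb EV\le C\lambda_f^2\varepsilon_T$. Let $\mathcal U$ be the ball of radius $\varrho$ around $x^\circ$, and let $G$ be the supremum over $\mathcal U$ of the single-agent squared norm of $M^\sharp$. Lipschitz continuity gives $\mathbb EG=\mathcal O(1)$.

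Run (5) on $\mathcal U$ with $W=a$, $W^*=F$ and $\Lambda=L$, starting from $(x^\circ,\bar p^\circ)$. To refresh at $w$, every agent runs $\mathrm{Solve}^\sharp(w,0,j_T,b)$ alone and uploads the last component. The server averages these vectors into $a^+$.

The uploads are conditionally independent. By (9), the variance of $a^+$ is at most $(T^{-2}G+C\sigma^2/b)/n$. By (10) and (11),

$$\|\mathbb Ea^+-F(w)\|^2\le2T^{-2}G+\frac{C\sigma^2}{n\kappa_fb}+\frac{\lambda_f^2}{28}\|w-x^*\|^2+6V.$$

So (6) holds with $v=C\sigma^2/(nb)+C\kappa_f(V+T^{-2}G)$.

Run $S$ epochs, with $b=2^{s-S}B/\kappa_f$ in epoch $s$, and call the result $\hat x$. On $\{Z\le\varrho\}$ apply (7), using $P_0\le Z^2+Y^2/L^2$ and $8^{-S}\le1/n$. On the complement use $\|\hat x-x^*\|\le2Z$ and (18). This gives

$$\mathbb E\|\hat x-x^*\|^2\le C\varepsilon_T+\mathcal O(T^{-2}).$$

Finally, agent 1 runs $\mathrm{Solve}^\sharp(\hat x,0,j_T,B)$ alone and uploads the first component as $\hat y$. By (10), (11) and $t^2\ge n$, the same bound holds for $\mathbb E\|\hat y-y^*(\hat x)\|^2$.

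*Duration.* There are at most $C(\kappa_f+\kappa_g)S$ upload rounds. The total time is at most $CB+CK(\kappa_f+\kappa_g)S+\mathcal O(\log T)$. This is at most $T$ for small $c_0$, the stated $r$, and large $T$. ∎

### D.2. PROOF OF THEOREM 3(b)

For $z\in(\mathbb R^d)^N$, put $(\mathsf Sz)^1=0$ and $(\mathsf Sz)^{l+1}=U_lz^l$. Let $\Pi$ project onto the ball of radius $s$ around the origin, and let $q=1-4/\kappa$. Define

$$A(z)=\mu\Big[\big(s\sqrt{1-q^2}\,v_0,0,\dots,0\big)+q\,\mathsf S\Pi z-z\Big].$$

This operator is $2\mu$-Lipschitz and $(4\mu/\kappa)$-strongly monotone. Its root has blocks $s\sqrt{1-q^2}\,q^{l-1}v_{l-1}$.

Let $p_0=n^{-1/4}/T$. At each query, the oracle multiplies the term containing $\mathsf S$ by an independent $\mathrm{Bernoulli}(p_0)$ variable divided by $p_0$. The answer is unbiased, with variance at most $\mu^2s^2/p_0$.

Put $s_0=\sqrt{p_0}\,\sigma/(\kappa\lambda_f)$ and choose the instance as follows.

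- If $\kappa=\kappa_g$, take $g=A(y)$ and $f=L_fy-\lambda_fx$, with $\mu=L_g/4$ and $s=\lambda_fs_0/L_f$.
- Otherwise, take $g=\lambda_g(L_0x-y)$ and $f=A(y/L_0)$, with $\mu=L/4$ and $s=s_0$.

Both instances satisfy Assumptions 1–4 with $L_1=0$, and satisfy (4) for large $T$. In both,

$$x^{*l}=s_0\sqrt{1-q^2}\,q^{l-1}v_{l-1},\qquad s_0^2=\frac{n^{3/4}\varepsilon_T}{\kappa^2}\ge\sqrt n\,\varepsilon_T.$$

With probability at least $1-n(Tp_0)^5\ge1/2$, no agent has more than four Bernoulli successes. Condition on such an outcome of the coins.

For large $T$ there are $r$ communication rounds, and hence at most $r+1$ periods between them. Only successful queries involve the matrices. Within a period, let the $i$th successful queries of all agents form one stage. The vectors submitted in a stage depend only on the seed and earlier stages, and there are at most $4(r+1)$ stages.

For $N$ and $d$ large enough, Lemma 7 now gives, for some choice of the matrices,

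$$\mathcal E\ge\tfrac14s_0^2\,q^{2(4r+5)}\ge c\sqrt n\,\varepsilon_T\,e^{-Cr/\kappa}.$$

For $r\le c(\kappa_f+\kappa_g)\log n$ with $c$ small enough, the right side is at least $cn^{1/4}\varepsilon_T$. ∎
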